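# A Symmetry Obstruction to Emulating Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a learner that ignores the order of its samples can match one epoch of SGD. The learner may inspect the whole loss function of every sample. We require that, for each random seed, it be invariant under reordering, and that it be uniformly continuous with a modulus independent of dimension and seed. In the worst case over smooth non-convex landscapes of unbounded dimension, such learners need $\exp(\Theta(\varepsilon^{-2}))$ samples to reach a test gradient of norm $\varepsilon$, whereas SGD needs $O(\varepsilon^{-4})$. The lower bound remains exponential when any fixed number of higher derivatives is bounded. It applies to full-batch descent with a gradient covariance penalty, or with diagrammatic counterterms of any order, run for any dimension-independent number of steps.

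## 1. Introduction

One epoch of stochastic gradient descent (SGD) visits its samples in sequence, so each update meets a sample on which the weights do not yet depend. Full-batch gradient descent (GD) treats all samples alike. It is natural to ask whether some correction to GD recovers what the sequence provides. Expanding in the learning rate $\eta$, Anonymous (n.d.) finds that a penalty on gradient covariance makes GD's expected test loss agree with SGD's to order $\eta^2$. One may hope that further counterterms extend the emulation to whole training runs. We identify an obstruction that applies at every order.

Call a learner **order-blind** if, for each random seed, reordering the samples leaves its output unchanged. Call it **regular** if it is uniformly continuous in the samples' loss functions, with a modulus independent of dimension and seed. We study the standard non-convex task of finding a point where the test gradient has norm at most $\varepsilon$, on smooth landscapes of arbitrary dimension. SGD is regular and needs $O(\varepsilon^{-4})$ samples. We prove that regular order-blind learners need $\exp(\Omega(\varepsilon^{-2}))$ samples, and that plain GD attains this exponent up to a constant factor.

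The lower bound places **no restriction on what the learner sees**. A learner may differentiate individual losses, leave samples out, or simulate SGD on all $N!$ orderings of its $N$ samples. It may thus hold many good answers and still be unable to combine them symmetrically.

Our proof builds a landscape whose trainsets have many symmetries that its test loss lacks. Concentration of measure forces a regular order-blind learner to respect those symmetries, and the test gradient is large at every point that respects them. The landscape is a worst case: its dimension is very large and depends on the learner.

### 1.1. Related Work

The principle that symmetrizing an estimator cannot increase a convex risk goes back to Halmos (1946) and Blackwell (1947). For non-convex losses, Ghadimi & Lan (2013) gave the dimension-free $O(\varepsilon^{-4})$ guarantee for SGD against which we compare.

Several lines of work seek to replace SGD's noise by an explicit regularizer. Roberts (2018) and Anonymous (n.d.) tie generalization to gradient covariance, and Smith et al. (2021) derive a modified loss for shuffled SGD. Geiping et al. (2022) match SGD empirically by regularized full-batch training. In some models, reusing a full batch even saves samples (Kovačević et al., 2026). Our result is consistent with these, since it concerns worst-case guarantees beyond the perturbative regime.

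Others separate SGD from full-batch methods. For non-smooth convex losses, GD can need $\Omega(\varepsilon^{-4})$ steps where SGD needs $O(\varepsilon^{-2})$ (Amir et al., 2021a). The same holds for every method that queries only the training loss, and only locally (Amir et al., 2021b). For convex test losses, Kale et al. (2021) rule out data-independent regularizers and prove a polynomial gap in sample complexity between GD and SGD. Schliserman et al. (2024) and Burla & Livni (2026) obtain lower bounds in much smaller dimension.

These results concern particular algorithms or restricted access to the data, so they do not cover regularizers built from individual samples. Indeed, Kale et al. observe that an unrestricted data-dependent regularizer can encode any learner. We allow unrestricted access and obtain an exponential gap in the non-convex setting from symmetry and continuity alone.

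We borrow several ideas. The conflict between anonymity and continuity is familiar from social choice (Chichilnisky, 1980). Identifying a trainset from an accurate answer is the idea behind fingerprinting attacks (Hardt & Ullman, 2014), and Schliserman et al. (2024) decode a trainset from a mean gradient. Our separated traps recall Feldman (2016), our gated chain recalls Carmon et al. (2020), and our random embedding recalls Woodworth & Srebro (2016). We derive fixed points from concentration following Gromov & Milman (1983), and we pass to finite dimension by a quasicentral approximate unit (Arveson, 1977).

## 2. Background and Notation

### 2.1. A Temperate Terrain: Landscapes

A *landscape* on $\mathbb R^p$ is a distribution over $C^\infty$ losses $l_z$. Its *test loss* is $l=\mathbb E\, l_z$. We use Euclidean norms for vectors and operator norms for tensors. For $r\ge1$, the class $\mathcal L_r$ consists of the landscapes, in all dimensions, that satisfy

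$$l(0)-\inf l\le 1,\qquad |\nabla l_z-\nabla l|\le 1,\qquad \|\nabla^j l_z\|\le 1\quad(2\le j\le r+1)$$

for every $z$ and at every point. Thus $\mathcal L_1$ is the usual smooth class with bounded noise, and $\mathcal L_r\subseteq\mathcal L_1$.

We compare losses in the usual $C^\infty$ topology, given by the seminorms

$$\|h\|_s=\max_{0\le j\le s}\ \sup_{|\theta|\le s}\|\nabla^j h(\theta)\|,\qquad s=1,2,\dots$$

### 2.2. The Competing Cast: Learners

Throughout, $N\ge3$. A *learner* specifies, for each $p$, a measurable map from a random seed and $N$ smooth losses $(l_1,\dots,l_N)$ on $\mathbb R^p$ to a point $\hat\theta\in\mathbb R^p$. We feed it i.i.d. losses that are independent of the seed. It *reaches accuracy $\varepsilon$* on a class if $|\nabla l(\hat\theta)|\le\varepsilon$ with probability at least $0.9$ on every landscape in the class.

A learner is **order-blind** if, for each seed, permuting the losses does not change its output.

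A learner is **regular** if, for every sequence $(b_s)$ and every $\gamma>0$, there are $s_0$ and $\delta>0$ with the following property. In every dimension and for every seed, two inputs that satisfy

$$\|l_n\|_s,\ \|l'_n\|_s\le b_s\quad\text{for all }n,s,\qquad \|l_n-l'_n\|_{s_0}\le\delta\quad\text{for all }n$$

yield outputs at distance at most $\gamma$. The modulus may depend arbitrarily on $N$ and on the target accuracy.

For example, consider a program whose instructions do not depend on $p$ and consist of finitely many steps of these kinds:

1. Read from the seed a scalar or vector whose size is bounded independently of $p$.
2. Form a linear combination, an inner product, or a continuous function of scalars already computed.
3. Evaluate some $\nabla^jl_n$ at a computed point, filling all slots, or all but one, with computed vectors.

By induction, each computed quantity is bounded and uniformly continuous on inputs that obey $(b_s)$, independently of dimension and seed. So every such program is regular.

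In particular, SGD and GD, started at $0$ and stopped at a uniformly random step, are regular. GD is order-blind. SGD after a random shuffle is symmetric in distribution, but it is not order-blind.

### 2.3. The Attractive Antidote: Averaging

Averaging a regular learner's output over all $N!$ orderings gives a regular order-blind learner. If the test loss is convex, Jensen's inequality shows that this averaging does not increase the expected test loss.

Even without convexity, symmetry seems harmless when we seek only stationarity. At a symmetric point, a symmetric function has a symmetric gradient, so descent need never break symmetry (Palais, 1979). An obstruction should therefore come from **symmetries of the trainset that the test loss lacks**. It must also be quantitative, since GD succeeds once $N$ is large enough.

## 3. The Price of Ignoring Order

### 3.1. Role of Symmetries

We first work in a Hilbert space, where the symmetries are exact.

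**Key Lemma 1.** *There are absolute constants $c_0\in(0,1]$ and $C_0,C_1,\dots$ with the following property. For each $N\ge3$, there are a separable Hilbert space $\mathcal H$, a set $P_0$ of size $M=100N^2$, and smooth functions $(f_z:z\in P_0)$ on $\mathcal H$ with mean $f$, such that*

*(a) $f(0)-\inf f\le C_0\log N$, $\ |\nabla f_z-\nabla f|\le C_1$, and $\|\nabla^jf_z\|\le C_j$ for all $j\ge2$.*

*Moreover, each $N$-element set $S\subseteq P_0$ has finite-dimensional subspaces $F_S\subseteq F_S^+\subseteq\mathcal H$ and a finite set $G_S$ of orthogonal operators such that*

*(b) for $g\in G_S$, the list $(f_z\circ g^{-1})_{z\in S}$ is a reordering of $(f_z)_{z\in S}$;*

*(c) every $\theta\in\mathcal H$ satisfies $\operatorname{dist}(\theta,F_S)\le 6\max_{g\in G_S}|g\theta-\theta|$;*

*(d) at every $\theta\in F_S$, the projection of $\nabla f(\theta)$ onto $F_S^+$ has norm at least $c_0$.*

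Thus a point that nearly respects the symmetries of a trainset cannot be nearly stationary for the test loss. Appendix A gives the proof.

### 3.2. Sample Complexity of Order-Blind Learners

Our learners act in finite dimension and need not commute with rotations. Nevertheless, the obstruction applies to them.

**Theorem 1.** *Let a learner on $N\ge3$ samples be regular and order-blind. For all sufficiently large $p$, there is a landscape on $\mathbb R^p$ that obeys the bounds of Key Lemma 1(a), with $C_2+1$ in place of $C_2$, and on which*

$$|\nabla l(\hat\theta)|\ge c_0/2$$

*with probability at least $0.99$.*

Rescaling gives the sample complexity. Parts (ii) and (iii) below are standard, and we include them for comparison.

**Theorem 2.** *There are an absolute constant $C$ and constants $a_r>0$ such that, for $0<\varepsilon\le1$ and $r\ge1$:*

*(i) If $3\le N\le\exp(a_r\varepsilon^{-1-1/r})$, no regular order-blind learner reaches accuracy $\varepsilon$ on $\mathcal L_r$.*

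*(ii) If $N\ge\exp(C\varepsilon^{-2})$, randomly stopped GD reaches accuracy $\varepsilon$ on $\mathcal L_1$.*

*(iii) If $N\ge900\,\varepsilon^{-4}$, randomly stopped one-epoch SGD reaches accuracy $\varepsilon$ on $\mathcal L_1$.*

*In particular, the sample complexity of regular order-blind learners on $\mathcal L_1$ is $\exp(\Theta(\varepsilon^{-2}))$.*

Appendices B and C prove the two theorems.

### 3.3. Anatomy of the Landscape

The construction has four ingredients.

An **anchor** asks the learner to estimate the mean of random vectors $x_z$.

**Decoy populations** make the trainset equally consistent with infinitely many populations. The only estimates that favor no population and no sample are multiples of the sample mean.

A **microscope** squares the estimate repeatedly, by $x\mapsto x\otimes x$. Stationarity forces a symmetric point to record every square. The means of two trainsets may differ by only about $1/N$, but after $O(\log N)$ squarings they differ by a constant.

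A **trap** waits at the magnified mean of each trainset. There, every sample outside that trainset pushes in a direction specific to the true population. A symmetric point cannot move in that direction, so its test gradient stays large.

Each squaring uses a constant amount of the loss's range. The total range is therefore $O(\log N)$, which is the source of the exponential.

## 4. Consequences and Applications

### 4.1. Counterterms of Every Order

A *diagram statistic* is a contraction of derivatives of the $l_n$ along the edges of a tree, summed over sample labels with a prescribed pattern of equalities. These statistics estimate the diagrams of Anonymous (n.d.). The trace of the empirical gradient covariance is a linear combination of them.

**Corollary 1.** *Add to the training loss any $C^1$ function of finitely many diagram statistics, and run GD from $0$. Suppose that the regularizer, the learning rates and the number of steps are independent of dimension. Then Theorems 1 and 2(i) apply to any fixed iterate, to a uniformly random iterate, and to the average iterate.*

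*Proof.* The gradient of a diagram statistic is a sum of trees with one free slot. Each tree can be evaluated from its leaves inward by the steps of Section 2.2, so the learner is regular. The sums over labels make it order-blind. ∎

The same reasoning covers full-batch methods with momentum, per-sample clipping, leave-one-out corrections, or bounded data-independent noise. It also covers the average of SGD's weights over all orderings.

### 4.2. How Long Emulation Lasts

Let $\tau=\eta N$ be the physical time of one epoch at learning rate $\eta$. Worst-case emulation ends at $\tau=\Theta(\log N)$.

**Corollary 2.** *Consider landscapes with $\|\nabla^2l_z\|\le1$ and $|\nabla l_z-\nabla l|\le1$. There are absolute constants $c,C>0$ such that:*

*(i) At each step $t\le N$, the root-mean-square distance between one-epoch SGD and GD, both run from $0$ at rate $\eta$, is at most $(1+\tau)e^\tau/\sqrt N$.*

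*(ii) Suppose $\tau\ge C\log N$ and $\eta\le c$. For each regular order-blind learner, there is such a landscape on which, under any coupling, its output lies at distance at least $c$ from randomly stopped SGD with probability at least $0.8$.*

### 4.3. Coordinate-Free Learners

In infinite dimension, equivariance can replace continuity. Call a deterministic learner on $\mathcal H$ *equivariant* if replacing every $l_n$ by $l_n\circ g^{-1}$ replaces $\hat\theta$ by $g\hat\theta$, for every orthogonal $g$.

**Corollary 3.** *On the landscape of Key Lemma 1, every deterministic, equivariant, order-blind learner has $|\nabla f(\hat\theta)|\ge c_0$ whenever its $N$ samples are distinct. This event has probability at least $0.995$.*

*Proof.* By (b), each $g\in G_S$ fixes the output. Now apply (c) and (d). A repeated sample has probability at most $N^2/(2M)=1/200$. ∎

### 4.4. Both Hypotheses Are Needed

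SGD shows that Theorem 2(i) fails without order-blindness. It also fails without regularity. A learner may sort its losses lexicographically by their values on a countable dense set, shuffle them by its seed, and run SGD. This learner is order-blind, and its output has the same law as SGD's.

## 5. Conclusion

Among regular learners, **ignoring the order of the samples raises the worst-case cost of stationarity from polynomial to exponential**. Counterterms can match SGD's expansion at low order. But on smooth landscapes of unbounded dimension, no regular order-blind correction improves on the exponent of plain GD by more than a constant factor.

Our criterion is the test gradient rather than the test loss, and we make no claim about typical neural networks. Theorem 1 does not cover methods whose step counts grow with the dimension. Nor does it cover Gaussian noise with SGD's covariance, since the usual ways of sampling that noise break order-blindness or regularity.

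It remains to find the smallest dimension in which the obstruction appears, the right exponent for $r\ge2$, and the sample complexity of learners that are order-blind only within each of several batches.

## References

Amir, I., Koren, T., and Livni, R. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021a.

Amir, I., Carmon, Y., Koren, T., and Livni, R. Never go full batch (in stochastic convex optimization). *NeurIPS*, 2021b.

Anonymous. A space-time approach to analyzing stochastic gradient descent. *Manuscript submitted to ICML*, n.d.

Arveson, W. Notes on extensions of C\*-algebras. *Duke Mathematical Journal*, 1977.

Blackwell, D. Conditional expectation and unbiased sequential estimation. *Annals of Mathematical Statistics*, 1947.

Burla, T. and Livni, R. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. *arXiv:2602.08350*, 2026.

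Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Chichilnisky, G. Social choice and the topology of spaces of preferences. *Advances in Mathematics*, 1980.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Geiping, J., Goldblum, M., Pope, P., Moeller, M., and Goldstein, T. Stochastic training is not necessary for generalization. *ICLR*, 2022.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

Gromov, M. and Milman, V. A topological application of the isoperimetric inequality. *American Journal of Mathematics*, 1983.

Halmos, P. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 1946.

Hardt, M. and Ullman, J. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

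Kale, S., Sekhari, A., and Sridharan, K. SGD: The role of implicit regularization, batch-size and multiple-epochs. *arXiv:2107.05074*, 2021.

Kovačević, F., Ji, H. C., Wu, D., Soltanolkotabi, M., and Mondelli, M. Full-batch gradient descent outperforms one-pass SGD: Sample complexity separation in single-index learning. *arXiv:2602.02431*, 2026.

Palais, R. The principle of symmetric criticality. *Communications in Mathematical Physics*, 1979.

Roberts, D. SGD implicitly regularizes generalization error. *NeurIPS Workshop on Integration of Deep Learning Theories*, 2018.

Schliserman, M., Sherman, U., and Koren, T. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. *arXiv:2401.12058*, 2024.

Smith, S., Dherin, B., Barrett, D., and De, S. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

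## A. Derivation of the Key Lemma

### A.1. Decoy Populations

Start with a set $P_0$ of $M$ *atoms*, and call it a *population*. Call each $N$-element subset of a population a *trainset*.

For each trainset $S\subseteq P_0$, create countably infinitely many new populations. Each consists of $S$ and of $M-N$ new atoms, which we say are *born* in it. Repeat this for every trainset of every new population, except the trainset that created that population, and continue forever. The atoms of $P_0$ count as born in $P_0$.

Each trainset is processed once, in the birthplace of its youngest atom. So joining each population to its trainsets gives a tree. Two populations that contain the same trainset $S$ meet exactly in $S$.

Let $J$ denote an all-ones matrix. To each population $P$ assign a Euclidean space $R_P$ with basis $(y_a: a\text{ born in }P)$. The Gram matrix of this basis is $I+J$ for $P=P_0$ and $I+J/(N+1)$ otherwise. Let $H=\bigoplus_PR_P$ be the orthogonal sum. Put $x_a=y_a$ for $a\in P_0$. For an atom born in a population created from $S$, put

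$$x_a=y_a+\frac1{N+1}\sum_{b\in S}x_b. \tag{1}$$

By induction, the vectors $(x_a:a\in P)$ have Gram matrix $I+J$ for every population $P$. Hence

$$x_S=\frac1{\sqrt{N^2+N}}\sum_{a\in S}x_a$$

is a unit vector for every trainset $S$.

**Lemma 2.** *Distinct trainsets satisfy $0\le\langle x_S,x_{S'}\rangle\le1-1/(4N^2)$.*

*Proof.* Each $x_a$ is a non-negative combination of the $y_b$, whose inner products are non-negative. This gives the lower bound.

The vector $\sqrt{N^2+N}\,(x_S-x_{S'})$ is a signed sum of the $x_a$ over the symmetric difference of $S$ and $S'$. Choose an atom of the latest generation in this sum, and let $P$ be its birthplace. The projection of the sum onto $R_P$ is a non-empty signed sum of basis vectors $y_a$. Their Gram matrix dominates $I$, so this projection has norm at least $1$. Thus $|x_S-x_{S'}|^2\ge1/(2N^2)$. ∎

Fix a trainset $S\subseteq P_0$ and let $E=\operatorname{span}(x_a:a\in S)$. The populations containing $S$, including $P_0$, index the *branches* of the tree at $S$.

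**Lemma 3.** *There is an orthogonal decomposition $H=E\oplus\bigoplus_{P\supset S}H_P$ with the following property. Given permutations $\pi$ of $S$ and $\sigma$ of the branches, some bijection $g$ of the atoms permutes the populations, acts as $\pi$ on $S$, and acts as $\sigma$ on the branches. The map $x_a\mapsto x_{ga}$ extends to an orthogonal operator that carries $H_P$ onto $H_{\sigma P}$.*

*Proof.* For $a\in P_0\setminus S$, redefine $y_a$ as the component of $x_a$ orthogonal to $E$, and redefine $R_{P_0}$ as the span of these components. They satisfy (1) and have Gram matrix $I+J/(N+1)$. We may therefore regard the construction as starting from $S$, with $P_0$ created from $S$ like every other population containing it. Let $H_P$ be the sum of the spaces $R_{P'}$ over the branch of $P$.

Define $g$ one generation at a time, starting from $\pi$ and $\sigma$. When two populations are matched, match their newborn atoms arbitrarily. This matches their trainsets. Then match the populations created from corresponding trainsets arbitrarily, and continue.

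The map that acts as $\pi$ on $E$ and sends $y_a$ to $y_{ga}$ is orthogonal. By (1) and induction, it sends $x_a$ to $x_{ga}$. ∎

### A.2. Tubes Around Tensor Powers

Let $\mathcal M_n=\{x^{\otimes n}:x\in H,\ |x|=1\}\subseteq H^{\otimes n}$.

**Lemma 4.** *There is an absolute constant $\rho\in(0,1/32]$ such that every $\theta$ at distance less than $2\rho$ from $\mathcal M_n$ has a unique nearest point $q(\theta)\in\mathcal M_n$. The map $q$ is smooth, and each of its derivatives has a bound independent of $n$.*

*Proof.* Fix a unit vector $x$. For $y\perp x$, let

$$\varphi(y)=\left(1+\frac{\langle y,y\rangle}n\right)^{-n/2}\left(x+\frac y{\sqrt n}\right)^{\otimes n}.$$

The derivative of $\varphi$ at $0$ is an isometry. Extending $\langle y,y\rangle$ bilinearly makes $\varphi$ holomorphic on the complex ball $|y|\le1/2$. There,

$$|\varphi(y)|\le\left(1-\tfrac1{4n}\right)^{-n/2}\left(1+\tfrac1{4n}\right)^{n/2}<2.$$

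Cauchy's estimates bound every derivative of $\varphi$ on $|y|\le1/4$, independently of $n$.

Suppose a point $x'^{\otimes n}\in\mathcal M_n$ lies within $s\le1/2$ of $\varphi(0)$. Then $\langle x,x'\rangle^n\ge1-s^2/2$, so the point equals $\varphi(y)$ for some real $y$ with

$$1+|y|^2\le(1+|y|^2/n)^n\le(1-s^2/2)^{-2}\le1+4s^2.$$

Hence $|y|\le2s$.

Now let $|\theta-\varphi(0)|<2\rho$. Any point of $\mathcal M_n$ at least as near to $\theta$ as $\varphi(0)$ is has the form $\varphi(y)$ with $|y|<8\rho$. On the ball $|y|\le8\rho$, the Hessian of $y\mapsto\frac12|\theta-\varphi(y)|^2$ is $I+O(\rho)$. For small absolute $\rho$, it dominates $I/2$. So this function has a unique minimizer on the ball, and the minimizer is interior.

The implicit function theorem makes the minimizer smooth in $\theta$. Differentiating its first-order condition repeatedly bounds each of its derivatives in terms of the derivatives of $\varphi$ and the inverse Hessian. ∎

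### A.3. The Losses, and Parts (a) and (b)

Let $K=\lceil\log_2(4N^2)\rceil$, and let $\mathcal E$ be the set of edges $(S,P)$ of the tree. The weight space is

$$\mathcal H=\bigoplus_{k=0}^KH^{\otimes2^k}\ \oplus\ \ell^2(\mathcal E).$$

We write $\theta_0,\dots,\theta_K$ for the tensor blocks and $\theta_{S,P}$ for the edge coordinates. Put $w_k^S=x_S^{\otimes2^k}$. By Lemma 2, distinct trainsets satisfy $\langle w_K^S,w_K^{S'}\rangle\le e^{-1}$, so

$$|w_K^S-w_K^{S'}|\ge1. \tag{2}$$

Fix two smooth functions on $\mathbb R$:

- $\chi$ is non-increasing, equals $1$ on $(-\infty,\rho^2/4]$, and equals $0$ on $[\rho^2,\infty)$;
- $\kappa$ is non-decreasing, equals $0$ on $(-\infty,4]$, and has slope $1$ on $[9,\infty)$.

For $0\le k<K$, let $q$ be the nearest-point map of $\mathcal M_{2^k}$, and define the *link*

$$L_k(\theta)=-\chi\big(|\theta_k-q(\theta_k)|^2\big)\,\exp\big(-|\theta_{k+1}-q(\theta_k)\otimes q(\theta_k)|^2\big),$$

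extended by zero outside the tube of Lemma 4. For each atom $z$, define the *trap*

$$T_z(\theta)=\sum_{(S,P)\in\mathcal E:\ z\in P\setminus S}\chi\big(|\theta_K-w_K^S|^2\big)\,\sin\theta_{S,P}.$$

For a given $S$, at most one population $P$ occurs in this sum. By (2), at most one term is then non-zero near any given point. Hence links and traps are smooth and bounded by $1$, and their derivatives of each order have absolute bounds.

Let $\mu$ be the mean of $(x_z:z\in P_0)$, and let $\alpha=\sqrt{1+1/N}/(1+1/M)$. Then $\alpha\le2$, and $\alpha\langle\mu,x_S\rangle=1$ for every trainset $S\subseteq P_0$. Choose an absolute constant $\Lambda$ with $\Lambda\rho/2\ge1+\sup|\nabla L_0|$. The losses are

$$f_z(\theta)=\frac\Lambda2|\theta_0-\alpha x_z|^2+\sum_{k=0}^{K-1}L_k(\theta)+\sum_{k=1}^K\kappa(|\theta_k|^2)+T_z(\theta), \tag{3}$$

and $f$ is their mean over $z\in P_0$.

**Part (a).** We have $f(0)\le4\Lambda$ and $f\ge-K-1$. Only the first and last terms of (3) depend on $z$, and their gradients vary with $z$ by at most an absolute constant.

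Each term of (3) has absolutely bounded derivatives of each order $j\ge2$. Each term involves at most two blocks, and each block occurs in at most three terms. By Cauchy–Schwarz across blocks, $\|\nabla^jf_z\|$ has a bound that depends only on $j$.

**Part (b).** Fix $S\subseteq P_0$. A map $g$ from Lemma 3 acts orthogonally on $\mathcal H$, by tensor powers on the blocks and by permutation on the edges. The links and the $\kappa$ terms are invariant under it. So (3) gives

$$f_{gz}(g\theta)=f_z(\theta).$$

Since $g$ permutes $S$, it satisfies (b).

Split the branches at $S$ into three infinite classes $I_1,I_2,I_3$. We take $G_S$ to consist of:

- one map $g_\pi$ for each permutation $\pi$ of $S$;
- maps $g_1,g_2,g_3$ that fix each atom of $S$, where $g_i$ exchanges $I_i$ with its complement.

### A.4. Nearly Symmetric Points: Part (c)

Let $\mathcal H_S=\bigoplus_kE^{\otimes2^k}$, with all edge coordinates zero. The maps $g_\pi$ restrict to an action of the symmetric group on $\mathcal H_S$. Let $F_S$ be its fixed subspace. Let $F_S^+$ be spanned by $F_S$ and the coordinate vector of the edge $(S,P_0)$.

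The orthogonal complement of $\mathcal H_S$ splits by branches. To the branch $P$ we assign its edges, including $(S,P)$. In each block $H^{\otimes n}$, we also assign to it the subspace

$$\bigoplus_{i=1}^nE^{\otimes(i-1)}\otimes H_P\otimes H^{\otimes(n-i)}.$$

The maps of Lemma 3 permute these pieces as they permute the branches.

Write $\theta=\theta^{(0)}+\theta^{(1)}+\theta^{(2)}+\theta^{(3)}$, with $\theta^{(0)}\in\mathcal H_S$ and with $\theta^{(i)}$ supported on the branches in $I_i$. Let $\gamma=\max_{g\in G_S}|g\theta-\theta|$. Without loss of generality, $\theta^{(1)}$ is the shortest of the last three components.

The $I_1$-component of $g_1\theta$ has norm $|\theta^{(2)}+\theta^{(3)}|$. Therefore

$$\sqrt2\,|\theta^{(1)}|\le|\theta^{(2)}+\theta^{(3)}|\le|\theta^{(1)}|+\gamma.$$

It follows that $|\theta^{(1)}|\le2.5\gamma$ and $|\theta^{(2)}+\theta^{(3)}|\le3.5\gamma$. Hence $|\theta-\theta^{(0)}|\le5\gamma$.

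Each $g_\pi$ commutes with the projection onto $\mathcal H_S$, so $|g_\pi\theta^{(0)}-\theta^{(0)}|\le\gamma$. The average of the vectors $g_\pi\theta^{(0)}$ lies in $F_S$ and is within $6\gamma$ of $\theta$.

### A.5. No Symmetric Point Is Stationary: Part (d)

Let $\theta\in F_S$. Write $w_k=w_k^S$ and $d_k=|\theta_k-w_k|$. Note that $\theta_0$ is a multiple of $x_S$.

We first claim that, for $k\ge1$,

$$\operatorname{dist}(\theta_k,\mathcal M_{2^k})\le\rho\quad\Longrightarrow\quad q(\theta_k)=w_k. \tag{4}$$

Write $q(\theta_k)=x^{\otimes2^k}$. By uniqueness of the nearest point, any orthogonal map of $H$ whose tensor power fixes $\theta_k$ sends $x$ to $\pm x$.

Apply this to the map that is $+1$ on $E$ and $-1$ on $E^\perp$. It gives $x\in E$ or $x\perp E$. The latter would make $q(\theta_k)$ a unit vector orthogonal to $\theta_k$, which is impossible. So $x=\sum_{a\in S}\beta_ax_a$.

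Next apply it to transpositions of $S$. If $(a\,b)$ negated $x$, then $x$ would be a multiple of $x_a-x_b$. For a third atom $c\in S$, the transposition $(b\,c)$ would then send $x$ to neither $x$ nor $-x$. So every transposition fixes $x$, and $x=\pm x_S$. Since $2^k$ is even, (4) follows.

By (4), we have throughout $F_S$

$$L_k=-\chi(d_k^2)\,e^{-d_{k+1}^2}\qquad(1\le k<K).$$

The same formula holds for $k=0$ when $d_0\le\rho/2$. The traps vanish on $F_S$. There are now three cases.

**Case 1: $d_0>\rho/2$.** Differentiate $f$ along $x_S$ in block $0$. The first term of (3) contributes $\pm\Lambda d_0$, and the only other contribution is from $L_0$. By the choice of $\Lambda$, the derivative has magnitude at least $1$.

**Case 2: the first index $k$ with $d_k>\rho/2$ is at least $1$.** Differentiate along $v=(\theta_k-w_k)/d_k\in F_S$. Three terms contribute:

- $L_{k-1}$ contributes $2d_ke^{-d_k^2}$.
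- $L_k$, if present, contributes a non-negative amount, since $\chi$ is non-increasing.
- The $\kappa$ term contributes $2\kappa'(|\theta_k|^2)\langle\theta_k,v\rangle$, where $\langle\theta_k,v\rangle\ge d_k-1$.

The last contribution is non-negative, because $\kappa'(|\theta_k|^2)\ne0$ forces $d_k>1$. It is at least $6$ when $d_k\ge4$. So the derivative is at least

$$c_*=\min_{\rho/2\le d\le4}2de^{-d^2}>0.$$

**Case 3: $d_k\le\rho/2$ for all $k$.** Differentiate in the coordinate $\theta_{S,P_0}$. The derivative of $f_z$ is $1$ for $z\in P_0\setminus S$ and $0$ for $z\in S$. So the derivative of $f$ is $1-N/M\ge1/2$.

All three directions are unit vectors in $F_S^+$. Part (d) holds with $c_0=\min(c_*,1/2)$. ∎

## B. From Exact Symmetries to Regular Learners

### B.1. Two Tools

A sharp truncation of $\mathcal H$ would break the symmetries, so we taper it gradually.

**Lemma 5.** *Let $G$ be a finite set of orthogonal operators on $\mathcal H$, let $V_0$ be a finite-dimensional subspace, and let $\delta>0$. There is a finite-rank operator $0\preceq Q\preceq I$ that is the identity on $V_0$ and satisfies $\|Qg-gQ\|\le\delta$ for all $g\in G$.*

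*Proof.* Let $V_{i+1}=V_i+\sum_{g\in G}(gV_i+g^{-1}V_i)$, and choose an integer $h\ge2/\delta$. Decompose $\mathcal H$ into layers

$$D_0=V_0,\qquad D_i=V_i\ominus V_{i-1}\quad(0<i<h),\qquad D_h=V_{h-1}^\perp.$$

Let $Q$ act on $D_i$ as the scalar $1-i/h$.

Both $g$ and $g^*=g^{-1}$ raise the layer index by at most one, so $g$ is block tridiagonal. The commutator $Qg-gQ$ is $1/h$ times the difference of the two off-diagonal bands of $g$. Each band has norm at most $1$. ∎

We also use concentration on the orthogonal groups (Gromov & Milman, 1983), in the following form.

**Concentration.** *Fix a finite-dimensional Euclidean space $V$ and $s>0$. Give the isometries $U:V\to\mathbb R^p$ the uniform measure and the operator-norm metric. As $p\to\infty$, the $s$-neighborhood of a Borel set of measure at least $1/2$ has measure tending to $1$, uniformly over such sets.*

Applying this to the sets above and below a median, one coordinate at a time, gives the consequence we need. If functions $m(U)\in V$ share a bound and a modulus of continuity that are independent of $p$, then $|m(U)-\mathbb Em|\to0$ in probability, uniformly over these functions.

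### B.2. Proof of Theorem 1

**Embedded landscapes.** For a linear map $B:\mathcal H\to\mathbb R^p$ of norm at most $1$, define

$$l_z^B(\theta)=f_z(B^*\theta)+\tfrac12\big(|\theta|^2-|B^*\theta|^2\big),\qquad z\text{ uniform in }P_0.$$

The added quadratic is non-negative, vanishes at $0$, and has Hessian of norm at most $1$. So this landscape obeys the bounds stated in the theorem. Its test gradient is

$$\nabla l^B(\theta)=B\nabla f(B^*\theta)+\theta-BB^*\theta. \tag{5}$$

By part (a) and the chain rule, there are constants $b_s,b'_s$, independent of $p$, such that

$$\|l_z^B\|_s\le b_s,\qquad\|l_z^B-l_z^{B'}\|_s\le b'_s\|B-B'\|$$

for all $z\in P_0$ and all such maps $B,B'$.

For a fixed seed and a fixed trainset $S\subseteq P_0$, let $\hat\theta(B)$ be the learner's output on $(l_z^B)_{z\in S}$. Regularity has two consequences, both uniform in the dimension, the seed and $S$:

- $\hat\theta(B)$ is uniformly continuous in $B$.
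- $|\hat\theta(B)-\theta_\varnothing|\le R$ for a constant $R$, where $\theta_\varnothing$ is the output on $N$ zero losses. To see this, scale the losses to zero in boundedly many small increments.

Part (b) and order-blindness give

$$\hat\theta(Bg)=\hat\theta(B)\qquad(g\in G_S). \tag{6}$$

**Choice of the embedding.** Put $\gamma=c_0/(14C_2)$. Choose $\delta$ so that $\|B-B'\|\le\delta$ implies $|\hat\theta(B)-\hat\theta(B')|\le\gamma$.

Apply Lemma 5 with $G=\bigcup_SG_S$ and $V_0=\sum_SF_S^+$, where $S$ ranges over the finitely many trainsets of $P_0$. Let $W$ be the range of $Q$, and let $V=W+\sum_{g\in G}gW$. None of these objects depends on $p$, on the seed, or on the trainset drawn.

We use the landscape $l^{UQ}$, where $U:V\to\mathbb R^p$ is a uniformly random isometry. Fix the seed and $S$, and write $\hat\theta=\hat\theta(UQ)$. We claim that

$$\mathbb P_U\big(|\nabla l^{UQ}(\hat\theta)|<c_0/2\big)\longrightarrow0\qquad(p\to\infty), \tag{7}$$

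uniformly in the seed and in $S$.

**Large outputs.** Suppose $|\theta_\varnothing|>2R+2$. Since $\mathbb E|U^*\theta_\varnothing|^2=|\theta_\varnothing|^2\dim V/p$, we have $|U^*\theta_\varnothing|\le|\theta_\varnothing|/2$ with probability at least $1-4\dim V/p$.

On this event, $\hat\theta$ lies at distance at least $1$ from the range of $U$. By (5), the component of the gradient orthogonal to that range is $\hat\theta-UU^*\hat\theta$. So the gradient has norm at least $1$.

**Bounded outputs.** Suppose instead that $|\theta_\varnothing|\le2R+2$. Define

$$m(U)=U^*\hat\theta(UQ)\in V,\qquad\bar m=\mathbb E\,m(U).$$

The function $m$ is bounded by $3R+2$. It has a modulus of continuity independent of $p$, the seed and $S$. By concentration, $|m(U)-\bar m|\le\gamma$ with probability tending uniformly to $1$. We now show that $\bar m$ is nearly symmetric.

Let $\iota$ act as $+1$ on $W$ and as $-1$ on $V\ominus W$. Then $U\iota Q=UQ$, so $m(U\iota)=\iota\,m(U)$. Since $U\iota$ has the same law as $U$, we get $\bar m=\iota\bar m$. That is, $\bar m\in W$.

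For $g\in G_S$, extend the isometry $g|_W:W\to V$ to an orthogonal map $\tilde g$ of $V$. Then

$$\|U\tilde gQ-UQg\|=\|gQ-Qg\|\le\delta.$$

By (6), $|\hat\theta(U\tilde gQ)-\hat\theta(UQ)|\le\gamma$. Applying $U^*$ gives

$$|\tilde g\,m(U\tilde g)-m(U)|\le\gamma.$$

Since $U\tilde g$ has the same law as $U$, taking expectations gives $|\tilde g\bar m-\bar m|\le\gamma$. As $\bar m\in W$, this says $|g\bar m-\bar m|\le\gamma$.

By (c), some $\theta^\circ\in F_S$ lies within $6\gamma$ of $\bar m$. By (d), some unit vector $v\in F_S^+$ satisfies $\langle v,\nabla f(\theta^\circ)\rangle\ge c_0$. The operator $Q$ fixes both $v$ and $\theta^\circ$.

Whenever $|m(U)-\bar m|\le\gamma$, we thus have $|Qm(U)-\theta^\circ|\le7\gamma$. Pair (5) with $Uv$. The last two terms cancel, leaving

$$\langle Uv,\nabla l^{UQ}(\hat\theta)\rangle=\langle v,\nabla f(Qm(U))\rangle\ge c_0-7C_2\gamma=c_0/2.$$

This proves (7).

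**Fixing the landscape.** The $N$ samples contain a repetition with probability at most $1/200$. For all sufficiently large $p$, the probability in (7) is also at most $1/200$. By Fubini's theorem, some fixed $U$ gives $|\nabla l^{UQ}(\hat\theta)|\ge c_0/2$ with probability at least $0.99$ over the samples and the seed. ∎

## C. Rescaling and Upper Bounds

### C.1. Proof of Theorem 2(i)

Let $A_r=\max(1,C_1,C_2+1,C_3,\dots,C_{r+1})$ and $\lambda=(4A_r\varepsilon/c_0)^{1/r}$. Consider the rescaling

$$l_z(\theta)\ \longmapsto\ \frac{\lambda^{r+1}}{A_r}\,l_z(\theta/\lambda).$$

Given a regular order-blind learner, form another that rescales its input in this way, runs the first, and divides the output by $\lambda$. The new learner is also regular and order-blind. Apply Theorem 1 to it, and rescale the resulting landscape.

On the rescaled landscape, with probability at least $0.99$, the original learner's test gradient has norm at least

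$$\frac{\lambda^r}{A_r}\cdot\frac{c_0}2=2\varepsilon.$$

The rescaled landscape lies in $\mathcal L_r$ provided that $\lambda\le1$ and $\lambda^{r+1}C_0\log N\le A_r$. Since $\log N\ge1$, both conditions follow from $\log N\le a_r\varepsilon^{-1-1/r}$ when $a_r$ is small enough. ∎

### C.2. Proofs of Theorem 2(ii), Theorem 2(iii) and Corollary 2

Assume $\|\nabla^2l_z\|\le1$ and $|\nabla l_z-\nabla l|\le1$, and put $\Delta=l(0)-\inf l$. Let $\theta_t^*$ be the deterministic iterates of descent on the test loss, from $0$ at rate $\eta$.

At the fixed point $\theta_t^*$, the training gradient has root-mean-square error at most $1/\sqrt N$. Each GD step thus multiplies the root-mean-square distance to $\theta^*_t$ by at most $1+\eta$ and adds at most $\eta/\sqrt N$. Hence

$$\big(\mathbb E|\theta_t^{\rm GD}-\theta_t^*|^2\big)^{1/2}\le(1+\eta)^t/\sqrt N. \tag{8}$$

The noise of one-epoch SGD has conditional mean zero. Each step thus multiplies the mean squared distance by at most $(1+\eta)^2$ and adds at most $\eta^2$. Hence

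$$\big(\mathbb E|\theta_t^{\rm SGD}-\theta_t^*|^2\big)^{1/2}\le\eta\sqrt t\,(1+\eta)^t\qquad(t\le N). \tag{9}$$

For $\eta\le1$, smoothness gives

$$\mathbb E\,l(\theta^{\rm SGD}_{t+1})\le\mathbb E\,l(\theta^{\rm SGD}_t)-\tfrac\eta2\,\mathbb E|\nabla l(\theta^{\rm SGD}_t)|^2+\tfrac{\eta^2}2.$$

Summing as in Ghadimi & Lan (2013), we find for $t$ uniform in $\{0,\dots,N-1\}$ that

$$\mathbb E|\nabla l(\theta_t^{\rm SGD})|^2\le\frac{2\Delta}{\eta N}+\eta. \tag{10}$$

**Theorem 2(iii).** Take $\eta=N^{-1/2}$ and $\Delta\le1$ in (10). The right side is at most $3/\sqrt N\le\varepsilon^2/10$. Apply Markov's inequality.

**Theorem 2(ii).** Take $\eta=1$, and let $t$ be uniform in $\{0,\dots,T-1\}$ with $T=\lceil80/\varepsilon^2\rceil$. The noiseless descent inequality gives $\mathbb E|\nabla l(\theta_t^*)|^2\le2/T$. By (8),

$$\big(\mathbb E|\nabla l(\theta_t^{\rm GD})|^2\big)^{1/2}\le\sqrt{2/T}+2^T/\sqrt N\le\varepsilon/\sqrt{10}$$

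once $N\ge40\cdot4^T/\varepsilon^2$. Apply Markov's inequality.

**Corollary 2(i).** Add (8) and (9), using $(1+\eta)^t\le e^\tau$ and $\eta\sqrt t\le\tau/\sqrt N$.

**Corollary 2(ii).** Use the rescaling of Appendix C.1 with $r=1$ and $\lambda=1$. It gives a landscape with the required bounds and with $\Delta\le C_0\log N$. On it, the learner's test gradient has norm at least $c_1=c_0/(2A_1)$ with probability at least $0.99$.

For large $C$ and small $c\le c_1/2$, the right side of (10) is at most $c_1^2/40$. So SGD's test gradient has norm at most $c_1/2$ with probability at least $0.9$. Under any coupling, both events occur with probability at least $0.89$. Since $\nabla l$ is $1$-Lipschitz, the two outputs are then at distance at least $c_1/2\ge c$. ∎
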